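# On Shattering with Monomials and a Conjecture of Erdős

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis set with $H$ members has Vapnik–Chervonenkis (VC) dimension at most $\log_2 H$. We consider monomials, DNFs, and arbitrary fixed Boolean functions in which each variable is chosen from its own large group of features, and prove that the VC dimension is $\lfloor \log_2 H-o(1)\rfloor$. It follows that cubic monomials in $n$ variables shatter $\lfloor 3\log_2(n/3)-o(1)\rfloor$ points. It also follows that, for fixed $k$, some family of $(k+o(1))2^{N/k}$ sets expresses every subset of an $N$-element set as a union of at most $k$ members. This disproves a conjecture of Erdős ($k=2$) for all large odd $N$. It disproves the extension due to Frein, Lévêque and Sebő for every $k\ge2$ and all large $N$ not divisible by $k$.

## 1. Introduction

Suppose that $N$ observations are described by $n$ binary features, and that each observation is labelled true or false. The logical analysis of data (LAD), developed by Crama et al. [1], explains such labels by short conjunctions of features and their negations. Jothishwaran et al. [2] studied the resistance of these rules to overfitting through the VC dimension. For cubic monomials they placed it between $\lfloor\log_2(n-2)+1\rfloor$ and the counting bound $\log_2\bigl(8\binom n3\bigr)$, and conjectured that the lower bound is exact.

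An earlier construction of Littlestone [3] already exceeds the conjectured value. It divides the sample into blocks and lets each literal control one block, which gives $k\lfloor\log_2(n/k)\rfloor$ points in degree $k$. The question that remains is whether blocks are the best way to share a sample among the literals.

In the language of sets, this question is due to Erdős; see Füredi and Katona [4]. He conjectured that a smallest family whose pairwise unions give all subsets of an $N$-element set is obtained from two blocks of nearly equal size. Frein et al. [5] extended the conjecture to unions of $k$ sets and proved it for $N\le 3k$. Building on work of Ellis [6], Ellis and Sudakov [7] proved the version with disjoint unions for all large $N$ when $k=2$, and for all large multiples of $k$ in general. To our knowledge, no better construction was known for $k=2$ or $k=3$.

In this article, we show that blocks are not optimal for any $k\ge2$. A block gives a literal a whole number of sample points. We construct samples on which two literals in effect divide a point between them, in any prescribed proportion and with arbitrarily small loss. When each literal has its own group of features, this closes the gap to the counting bound.

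## 2. Shattered samples and bases of the power set

Let $\mathcal B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. All logarithms are to base two. A hypothesis set $\mathcal H$ *shatters* a sample if it realizes every labelling of that sample, and $d_{\rm vc}(\mathcal H)$ is the largest size of a shattered sample. As in [2], $\mathcal H_n$ is the set of conjunctions of three literals on distinct variables among $x_1,\dots,x_n$. A Boolean function is *nondegenerate* if it depends on each of its variables.

**Definition 2.1.** Let $\phi:\mathcal B^k\to\mathcal B$ be nondegenerate. Take $k$ disjoint groups of features, the $j$th being $x_{j,1},\dots,x_{j,n_j}$. The *grouped hypothesis set* of $\phi$ is
$$\mathcal H_\phi(n_1,\dots,n_k)=\{\phi(x_{1,i_1},\dots,x_{k,i_k}) : i_j\in[n_j]\text{ for all }j\}.$$

We apply $\phi$ to vectors coordinatewise. For $A_1,\dots,A_k\subseteq\mathcal B^N$, we write
$$\phi(A_1,\dots,A_k)=\{\phi(\mathbf a_1,\dots,\mathbf a_k):\mathbf a_j\in A_j\}.$$
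A sample of size $N$ is a matrix with $N$ rows and one column for each feature. Columns may be repeated. Hence $d_{\rm vc}(\mathcal H_\phi(n_1,\dots,n_k))\ge N$ if and only if there are sets $A_j\subseteq\mathcal B^N$ with
$$|A_j|\le n_j\ \text{ for all }j,\qquad \phi(A_1,\dots,A_k)=\mathcal B^N. \tag{1}$$
Concatenating vectors gives the product rule
$$\phi(A_1\times A_1',\dots,A_k\times A_k')=\phi(A_1,\dots,A_k)\times\phi(A_1',\dots,A_k'). \tag{2}$$

We use the block construction of [3, 5] in the following form.

**Lemma 2.2.** *Let $\phi:\mathcal B^k\to\mathcal B$ be nondegenerate, and let $Y_j\subseteq\mathcal B^{N_j}$ for $j\in[k]$. There are sets $A_j\subseteq\mathcal B^{N_1+\dots+N_k}$ with $|A_j|=|Y_j|$ and $\phi(A_1,\dots,A_k)=Y_1\times\dots\times Y_k$.*

**Proof.** For each $i$, fix values $z_j=c_{ij}$, $j\ne i$, that reduce $\phi(z_1,\dots,z_k)$ to $z_i$ or $\bar z_i$. For each $\mathbf y\in Y_j$, put one vector in $A_j$. On block $j$ it equals $\mathbf y$ or $\bar{\mathbf y}$, according as the $j$th reduction is $z_j$ or $\bar z_j$. On each block $i\neq j$ it has the constant value $c_{ij}$. These sets have the required property. $\square$

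Lemma 2.2 and counting give
$$\sum_{j=1}^k\lfloor\log n_j\rfloor\le d_{\rm vc}(\mathcal H_\phi(n_1,\dots,n_k))\le\Bigl\lfloor\sum_{j=1}^k\log n_j\Bigr\rfloor. \tag{3}$$
The two sides can differ by $k-1$.

**Definition 2.3.** A family of subsets of $[N]$ is a *$k$-base* if every subset of $[N]$ is a union of at most $k$ of its members. The least size of a $k$-base is $f(N,k)$. We write $f_\omega(N,k)$ for the least size when any two members used in the same union may share at most $\omega$ elements.

Let $N=qk+r$ with $0\le r<k$. The nonempty subsets of $k$ nearly equal blocks form a $k$-base of size
$$F(N,k)=(k+r)2^q-k.$$
The conjectures of Erdős and of Frein et al. assert that $f(N,k)=F(N,k)$ for $N\ge k$, for $k=2$ and for all $k$ respectively [7, Conjectures 2 and 3]. For disjoint unions the following is known.

**Theorem 2.4** (Theorems 4 and 5 of [7]). *We have $f_0(N,2)=F(N,2)$ for all large $N$. For fixed $k$, we have $f_0(N,k)=F(N,k)$ for all large multiples $N$ of $k$.*

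## 3. The erasure construction

We seek sets $P,Q\subseteq\mathcal B^w$ such that $P\wedge Q$ is almost all of $\mathcal B^w$, the product $|P||Q|$ is close to $2^w$, and $\log|Q|$ is close to a prescribed number modulo one.

A word will be an array of cells, and a member of $Q$ will erase one cell by setting it to zero. A typical target word has slightly more than $m$ zero cells, any of which could have been the erased one. A checksum of the target selects one of them, and we fill that cell so as to obtain a member of $P$. The freedom of selection reduces $|P|$ by a factor $m$, which need not be a power of two.

Several ingredients have precedents in coding theory. Filling free positions to satisfy parity checks goes back to Kuznetsov and Tsybakov [8], and locating a position by a modular checksum to Varshamov and Tenengolts [9]. The almost perfect additive coverings in [10] suggested using linear equations to separate competing representations.

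**Lemma 3.1.** *Let $m,K,h$ be positive integers with $K>m$, and let $G=\mathbb Z_m^K\times\mathbb Z_h$. There are sets $\Lambda_S\subseteq G^K$, indexed by $S\subseteq[K]$ with $|S|\le K-2$, having the following properties.*

1. *Each $\Lambda_S$ has density $1/(m|G|)$ in $G^K$.*
2. *Let $T\subseteq[K]$ with $m\le|T|\le K-1$, and let $y\in G^K$. There is $g\in T$ such that $y$ can be moved into $\Lambda_{T\setminus\{g\}}$ by changing only $y_g$.*

**Proof.** Write $y_i=(y_i(1),\dots,y_i(K);y_i^*)$, where $y_i(j)\in\mathbb Z_m$ and $y_i^*\in\mathbb Z_h$. The argument $j$ is read modulo $K$. Put $\sigma(S)=\sum_{i\in S}i$. Define $\Lambda_S$ by the equations
$$\sum_{i\notin S\cup\{j\}}y_i(\sigma(S)+j)=|\{i\in S:i<j\}|\quad\text{in }\mathbb Z_m,\qquad j\in[K], \tag{4}$$
together with
$$\sum_{i\notin S}y_i(\sigma(S)+i)=0\quad\text{in }\mathbb Z_m,\qquad\qquad \sum_{i\notin S}y_i^*=0\quad\text{in }\mathbb Z_h. \tag{5}$$
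All these sums are nonempty because $|S|\le K-2$. For $i\notin S$, the unknown $y_i(\sigma(S)+j)$ occurs only in equation $j$ of (4) if $i\ne j$, and only in (5) if $i=j$. Thus no unknown occurs in two equations, and the density of $\Lambda_S$ is $m^{-K-1}h^{-1}=1/(m|G|)$.

Now let $T$ and $y$ be given. Since $|T|\ge m$, some $g\in T$ satisfies
$$|\{i\in T:i<g\}|\equiv\sum_{i\notin T}y_i(\sigma(T))\pmod m. \tag{6}$$
Put $S=T\setminus\{g\}$. As $\sigma(S)+g=\sigma(T)$, equation $g$ of (4) is exactly (6). It therefore holds, and it does not involve $y_g$.

Each remaining equation contains exactly one component of $y_g$. These components are $y_g(\sigma(S)+j)$ in equation $j\ne g$ of (4), and $y_g(\sigma(S)+g)$ and $y_g^*$ in (5). They are distinct and have coefficient one, so we can choose them to satisfy all the equations. $\square$

**Lemma 3.2.** *Let $\psi:\mathcal B^2\to\mathcal B$ be nondegenerate, let $0\le\theta<1$, and let $\delta>0$. There are a positive integer $w$, a real number $\beta\equiv\theta\pmod 1$, and sets $P,Q\subseteq\mathcal B^w$ such that*
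$$|P|\le2^{w-\beta+\delta},\qquad |Q|\le2^{\beta+\delta},\qquad |\psi(P,Q)|\ge(1-\delta)2^w.$$

**Proof.** Up to complementing its inputs and output, $\psi$ is conjunction or addition modulo two. Complementation preserves the sizes of sets, so it suffices to treat these two functions. Let $u$ be a large integer and put $m=\lceil2^{\theta+u}\rceil$.

Suppose first that $\psi$ is conjunction. Put $K=m^3$, choose an integer $s$ with $2^s\ge m^{K+1}$, and set
$$h=\Bigl\lfloor\frac{2^s-1}{m^K}\Bigr\rfloor,\qquad M=\Bigl\lceil\frac{(m+m^{2/3})2^s}{K}\Bigr\rceil,\qquad w=KMs.$$
The group $G$ of Lemma 3.1 satisfies
$$(1-1/m)2^s\le |G|\le 2^s-1.$$
We can therefore fix a map $\pi:\mathcal B^s\to G$ that takes the nonzero vectors onto $G$.

View a word $\mathbf x\in\mathcal B^w$ as an array of $K$ rows, each consisting of $M$ cells of $s$ bits. Let $Z(\mathbf x)\subseteq[K]$ be the set of rows that contain a zero cell. Let $Q$ consist of the words that are zero on one cell and one everywhere else. Then
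$$|Q|=KM\le(m+m^{2/3}+1)2^s. \tag{7}$$

Given an offset $\gamma\in G^K$, define $y(\mathbf x)\in G^K$ by letting $y_i(\mathbf x)$ be $\gamma_i$ plus the sum of $\pi$ over the cells in row $i$. Put
$$P=\{\mathbf a\in\mathcal B^w:\ |Z(\mathbf a)|\le K-2,\ \ y(\mathbf a)\in\Lambda_{Z(\mathbf a)}\}.$$
For fixed $\mathbf a$ and uniformly random $\gamma$, the vector $y(\mathbf a)$ is uniform in $G^K$. By averaging and Lemma 3.1(1), we can fix $\gamma$ so that
$$|P|\le\frac{2^w}{m|G|}\le\frac{2^w}{(m-1)2^s}. \tag{8}$$

Call $\mathbf x$ *good* if it has at least $m$ and at most $K-1$ zero cells, no two of them in the same row. For a good word, apply Lemma 3.1(2) to $T=Z(\mathbf x)$ and $y(\mathbf x)$. We obtain a row $g\in T$ and a new value for $y_g$. By the choice of $\pi$, this value can be produced by replacing the unique zero cell of row $g$ with a nonzero cell. The resulting word $\mathbf a$ has $Z(\mathbf a)=T\setminus\{g\}$ and $y(\mathbf a)\in\Lambda_{T\setminus\{g\}}$, so $\mathbf a\in P$. Erasing the replaced cell returns $\mathbf x$. Hence every good word belongs to $P\wedge Q$.

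In a uniformly random word, the number of zero cells is binomial with mean $\mu=KM2^{-s}$, where
$$m+m^{2/3}\le\mu\le m+m^{2/3}+1.$$
By Chebyshev's inequality, there are fewer than $m$ zero cells with probability at most $\mu/m^{4/3}$. By Markov's inequality, there are at least $K$ with probability at most $\mu/K$. Some row contains two zero cells with probability at most $K\binom M2 2^{-2s}\le\mu^2/(2K)$. Thus the proportion of words that are not good is $O(m^{-1/3})$. With $\beta=\theta+u+s$, the assertion follows from (7) and (8) once $u$ is large.

For addition modulo two, we use a theorem of Kabatyanskii and Panchenko [11]: as $w\to\infty$ through all integers, there are binary codes of length $w$, covering radius one, and size $(1+o(1))2^w/(w+1)$. Take $w=m-1$ and $\beta=\theta+u$. Let $P$ be such a code, and let $Q$ be the set of vectors of weight at most one. $\square$

## 4. The VC dimension of monomials and DNFs

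The following theorem shows that the upper bound in (3) is the correct one. In its proof we cover almost all labellings and then repair the remainder, a strategy familiar from covering codes [11, 12].

**Theorem 4.1.** *Let $k\ge2$, let $\phi:\mathcal B^k\to\mathcal B$ be nondegenerate, and let $0<\varepsilon\le1$. There is $n_0$ such that, for all $n_1,\dots,n_k\ge n_0$,*
$$\lfloor\log(n_1\cdots n_k)-\varepsilon\rfloor\le d_{\rm vc}(\mathcal H_\phi(n_1,\dots,n_k))\le\lfloor\log(n_1\cdots n_k)\rfloor.$$

**Proof.** We establish (1) for $N=\lfloor\log(n_1\cdots n_k)-\varepsilon\rfloor$.

*Step 1: linking the variables.* Call distinct indices $i,j$ *linked* if the other variables can be fixed so that $\phi$ becomes a nondegenerate function of $z_i,z_j$. For a conjunction or disjunction, all pairs are linked. We claim that the graph of linked pairs is always connected.

Let $\Delta_i(z)$ indicate whether flipping $z_i$ changes $\phi(z)$. If $i,j$ are not linked, every restriction to these two variables is a constant or a literal. Then $\Delta_i$ does not depend on $z_j$, $\Delta_j$ does not depend on $z_i$, and $\Delta_i\Delta_j=0$ everywhere. Suppose $[k]$ splits into nonempty parts $I,J$ with no linked pair between them, and take $i\in I$ and $j\in J$. The functions $\Delta_i$ and $\Delta_j$ depend on disjoint sets of variables, and neither is identically zero. They are therefore both one at some point, a contradiction.

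Fix a spanning tree, with its edges directed away from the root $1$. For each edge $e=(i,j)$, fix values of the other variables that give a nondegenerate restriction $\psi_e(z_i,z_j)$.

*Step 2: choosing the parameters.* Choose $\eta\le\varepsilon/(3k)$ with $1/\eta$ a positive integer. Then choose a positive integer $c$ and a real number $\delta>0$ such that
$$2^\eta+2^{-c}\le2^{2\eta},\qquad k\delta\le\min\{\eta,\,2^{-k(c+1)}\}. \tag{9}$$
For every edge $e$ and every $\theta\in\{0,\eta,\dots,1-\eta\}$, fix a construction given by Lemma 3.2 for $\psi_e,\theta,\delta$. This finite list depends only on $\phi$ and $\varepsilon$.

For $j\ge2$, let $\lambda_j$ be the largest multiple of $\eta$ not exceeding $\log n_j-2\eta$. Put $\lambda_1=N-\sum_{j\ge2}\lambda_j$. Then
$$\log n_1-\varepsilon-1\le\lambda_1\le\log n_1-\varepsilon+3(k-1)\eta.$$
Thus the $\lambda_j$ are multiples of $\eta$ with sum $N$, and
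$$\log n_j-2\le\lambda_j\le\log n_j-2\eta\qquad\text{for all }j\in[k]. \tag{10}$$

*Step 3: matching the fractional parts.* For an edge $e=(i,j)$, let $\theta_e$ be the fractional part of the sum of $\lambda_l$ over $j$ and all its descendants. Take the corresponding $w_e,\beta_e,P_e,Q_e$ from our list. On a block of $w_e$ coordinates, give variable $i$ the set $P_e$ and variable $j$ the set $Q_e$. Give every other variable the single constant vector prescribed by the restriction $\psi_e$.

Concatenate these blocks, and put
$$w=\sum_e w_e,\qquad \rho_j=\sum_{e\text{ entering }j}\beta_e+\sum_{e\text{ leaving }j}(w_e-\beta_e).$$
Then $\sum_j\rho_j=w$ and $\rho_j\equiv\lambda_j\pmod1$ for every $j$. At the root, the congruence uses the fact that $\sum_j\lambda_j$ is an integer. By (2), we obtain sets $A_j^0\subseteq\mathcal B^w$ such that
$$|A_j^0|\le2^{\rho_j+k\delta},\qquad \phi(A_1^0,\dots,A_k^0)=\mathcal B^w\setminus E,\qquad |E|\le k\delta\,2^w.$$
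The numbers $w$ and $|\rho_j|$ are at most a constant $C=C(\phi,\varepsilon)$. Choose $n_0$ with $\log n_0\ge C+c+2$. By (10), every $\lambda_j$ is at least $C+c$.

*Step 4: covering almost all labellings.* The numbers $N_j=\lambda_j-\rho_j$ are nonnegative integers with sum $N-w$. Apply Lemma 2.2 with $Y_j=\mathcal B^{N_j}$, and concatenate the sets $A_j^0$ with the resulting sets. By (2), we obtain $A_j'\subseteq\mathcal B^N$ with
$$|A_j'|\le2^{\lambda_j+k\delta},\qquad\phi(A_1',\dots,A_k')=(\mathcal B^w\setminus E)\times\mathcal B^{N-w}.$$

*Step 5: covering the remainder.* Put $L_j=\lfloor\lambda_j\rfloor-c\ge0$ for $j\ge2$, and $L_1=N-\sum_{j\ge2}L_j$. Then
$$w\le\lambda_1\le L_1\le\lambda_1+(k-1)(c+1).$$
Apply Lemma 2.2 with $Y_1=E\times\mathcal B^{L_1-w}$ and $Y_j=\mathcal B^{L_j}$ for $j\ge2$. By (9), we have $|Y_1|\le k\delta\,2^{L_1}\le2^{\lambda_1-c}$. We obtain $A_j''\subseteq\mathcal B^N$ with
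$$|A_j''|\le2^{\lambda_j-c},\qquad\phi(A_1'',\dots,A_k'')=E\times\mathcal B^{N-w}.$$

The sets $A_j=A_j'\cup A_j''$ satisfy $\phi(A_1,\dots,A_k)=\mathcal B^N$. By (9) and (10),
$$|A_j|\le2^{\lambda_j}(2^\eta+2^{-c})\le2^{\lambda_j+2\eta}\le n_j.$$
This proves (1). $\square$

Theorem 4.1 gives the VC dimension exactly unless the fractional part of $\log(n_1\cdots n_k)$ is less than $\varepsilon$. Taking $\phi=z_1z_2z_3\vee\dots\vee z_{3t-2}z_{3t-1}z_{3t}$, it applies to grouped DNFs with any fixed number $t$ of cubic terms. A monotone function has no restriction of parity type, so [11] is not needed for these DNFs or for the results below.

We next apply the theorem to disjunctions.

**Theorem 4.2.** *For every fixed $k\ge2$,*
$$f(N,k)\le(k+o(1))\,2^{N/k}\qquad\text{as }N\to\infty.$$
*Consequently $f(N,k)<F(N,k)$ for all large $N$ not divisible by $k$. In particular, for odd $N$,*
$$f(N,2)\le\Bigl(\frac{2\sqrt2}{3}+o(1)\Bigr)F(N,2),$$
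*and the conjecture of Erdős is false.*

**Proof.** Fix $0<\varepsilon\le1$. Apply Theorem 4.1 with $\phi=z_1\vee\dots\vee z_k$ and $n_j=\lceil2^{(N+\varepsilon)/k}\rceil$. For large $N$ we obtain sets satisfying (1). Identifying vectors with subsets of $[N]$, the family $A_1\cup\dots\cup A_k$ is a $k$-base with at most $k\lceil2^{(N+\varepsilon)/k}\rceil$ members. Since $\varepsilon$ is arbitrary, the first assertion follows.

If $N=qk+r$ with $r$ fixed and $q\to\infty$, then
$$\frac{k\,2^{N/k}}{F(N,k)}\longrightarrow\frac{2^{r/k}}{1+r/k}.$$
For $0<r<k$ the limit is less than one, by strict convexity of $2^x$. $\square$

Frein et al. also conjectured that disjointness makes no difference to the optimum [5, Conjecture 7]. Theorems 2.4 and 4.2 disprove this too, since they give $f(N,2)<f_0(N,2)$ for all large odd $N$.

Our construction uses only small overlaps, and under that restriction its size is asymptotically optimal. The lower bound below is the argument of Alon and Frankl [13] and Ellis [6], as presented in [7], with an allowance for overlaps.

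**Theorem 4.3.** *Fix $k\ge2$. If $\omega=\omega(N)\to\infty$ and $\omega=o(N)$, then*
$$f_\omega(N,k)=(k+o(1))\,2^{N/k}.$$

**Proof.** For a disjunction, all the constants $c_{ij}$ in Lemma 2.2 are zero. Hence the sets in a union from Step 4 can meet only in the first $w\le C(\phi,\varepsilon)$ coordinates, and the sets in a union from Step 5 are disjoint. As $\omega\to\infty$, the proof of Theorem 4.2 gives the upper bound.

Conversely, take a $k$-base with overlaps at most $\omega$ and with $n$ members. Counting gives $(n+1)^k\ge2^N$. Form a graph on the members, joining two distinct members if they share at most $\omega$ elements. Let $\alpha$ be the probability that $k+1$ independent uniform vertices are pairwise adjacent.

Put $\ell=2k(k+1)$, and choose $k+1$ lists of $\ell$ vertices, all independently and uniformly. By [7, Lemma 7], with probability at least $\alpha^{\ell^{k+1}}$ every two vertices from different lists are adjacent. In that event, the unions of the $k+1$ lists have pairwise intersections of size at most $\ell^2\omega$. One of these unions therefore has at most $N/(k+1)+o(N)$ elements. A union bound over the list and its union gives
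$$\alpha^{\ell^{k+1}}\le(k+1)\,2^N\Bigl(\frac{2^{N/(k+1)+o(N)}}{n}\Bigr)^{\ell}\le2^{-N+o(N)}.$$
Thus $\alpha\to0$. By [7, Lemma 13], an $n$-vertex graph with $o(n^{k+1})$ cliques of order $k+1$ has at most $(1+o(1))(n/k)^k$ cliques of order $k$. Every subset of $[N]$ is the union of a clique of order at most $k$. Hence
$$2^N\le(1+o(1))(n/k)^k+O(n^{k-1}),$$
which gives the lower bound. $\square$

Finally, we return to cubic monomials with negations allowed and no prescribed groups.

**Theorem 4.4.** *For every $\varepsilon>0$ and all large $n$,*
$$\Bigl\lfloor3\log\frac n3-\varepsilon\Bigr\rfloor\le d_{\rm vc}(\mathcal H_n)\le\log\binom n3+\varepsilon.$$

**Proof.** We may assume $\varepsilon\le1$. The set $\mathcal H_n$ contains the grouped hypothesis set of $z_1z_2z_3$ with three groups of size $\lfloor n/3\rfloor$. Theorem 4.1, applied with $\varepsilon/2$, gives the lower bound.

Suppose that $\mathcal H_n$ shatters $N$ points. For each variable, mark one of its two literals that is true on at most $N/2$ of the points. Monomials containing a marked literal realize at most $n2^{N/2}$ labellings, and exactly $\binom n3$ monomials contain no marked literal. Therefore
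$$2^N\le\binom n3+n2^{N/2}.$$
Since $2^N\le8\binom n3$, the last term is $O(n^{5/2})$, and the upper bound follows. $\square$

Before rounding, the bounds in Theorem 4.4 differ by at most $\log(9/2)+2\varepsilon$. The bounds in [2] differ by $2\log n+O(1)$.

## 5. Numerical illustration

The smallest interesting case of Lemma 3.1 can be checked by hand. Take $m=2$, $K=3$, $h=1$ and $T=\{1,2\}$. Equations (4) and (5) become
$$\begin{aligned}
\Lambda_{\{2\}}:&\quad y_3(3)=0,\qquad y_1=(y_3(1),\,1,\,y_3(2)),\\
\Lambda_{\{1\}}:&\quad y_3(3)=1,\qquad y_2=(1,\,y_3(2),\,y_3(1)).
\end{aligned}$$
The bit $y_3(3)$ decides whether $y_1$ or $y_2$ is rewritten, and exactly one of the two choices succeeds.

Table 1 compares the conjectured optimum with Theorem 4.2.

**Table 1.** Limiting size of a $k$-base divided by $2^q$, as $q\to\infty$.

| $k$ | $N$ | Block construction | Theorem 4.2 |
|---|---|---|---|
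| 2 | $2q+1$ | 3 | 2.828… |
| 3 | $3q+1$ | 4 | 3.779… |
| 3 | $3q+2$ | 5 | 4.762… |
| 4 | $4q+2$ | 6 | 5.656… |

For example, let $3.79\cdot2^q\le n\le3.99\cdot2^q$ with $q$ large. The block construction then gives $3q$ points shattered by cubic monomials, while Theorem 4.4 gives $3q+1$.

The samples in our proof are extremely large, since Lemma 3.2 uses more than $m^{m^3}$ coordinates. For the value $n=10$ used in the experiments of [2], blocks already suffice to exceed the conjectured dimension $4$. Lemma 2.2 with block lengths $2,2,1$ uses $4+4+2$ features and gives $d_{\rm vc}(\mathcal H_{10})\ge5$.

## 6. Conclusion

For a fixed Boolean function whose variables are drawn from separate large groups of features, the counting bound on the VC dimension is attained up to an $o(1)$ term inside the integer part. The construction improves the lower bound for cubic monomials and disproves the conjectured formula for the smallest $k$-base for every $k\ge2$.

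We have not determined $d_{\rm vc}(\mathcal H_n)$ exactly, nor decided the conjecture of Erdős for even $N$. By Theorem 4.3, any further constant-factor reduction in the size of a $k$-base requires unions whose members overlap in a positive proportion of the ground set.

## References

Statement numbers in [5] and [7] refer to the arXiv versions.

[1] Y. Crama, P. L. Hammer, and T. Ibaraki. Cause-effect relationships and partially defined Boolean functions. *Ann. Oper. Res.*, 16:299–325, 1988.

[2] C. A. Jothishwaran, B. Srivastava, J. Singla, and S. Gangopadhyay. On learning with LAD. arXiv:2309.16630, 2023.

[3] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[4] Z. Füredi and G. O. H. Katona. 2-bases of quadruples. *Combin. Probab. Comput.*, 15:131–141, 2006.

[5] Y. Frein, B. Lévêque, and A. Sebő. Generating all sets with bounded unions. *Combin. Probab. Comput.*, 17:641–660, 2008. Preprint titled *Optimizing diversity*, arXiv:0711.2998.

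[6] D. Ellis. Note on generating all subsets of a finite set with disjoint unions. *Electron. J. Combin.*, 16(1):N16, 2009.

[7] D. Ellis and B. Sudakov. Generating all subsets of a finite set with disjoint unions. *J. Combin. Theory Ser. A*, 118:2319–2345, 2011. arXiv:1010.4877.

[8] A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problems Inform. Transmission*, 10(2):132–138, 1974.

[9] R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors. *Automation and Remote Control*, 26(2):286–290, 1965.

[10] *The minimum density of binary covering codes.* Preprint, arXiv:2612.45940.

[11] G. A. Kabatyanskii and V. I. Panchenko. Unit sphere packings and coverings of the Hamming space. *Problems Inform. Transmission*, 24(4):261–272, 1988.

[12] J. N. Cooper, R. B. Ellis, and A. B. Kahng. Asymmetric binary covering codes. *J. Combin. Theory Ser. A*, 100:232–249, 2002.

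[13] N. Alon and P. Frankl. The maximum number of disjoint pairs in a family of subsets. *Graphs Combin.*, 1:13–21, 1985.
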